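# Can Sensing Cancel Outage Bias? The Snapshot Budget of ISAC-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with integrated sensing and communication (ISAC), the number of snapshots that a device accumulates per sample sets its dataset size, and hence its aggregation weight. We ask how far this freedom can cancel the bias caused by unequal upload outages. Let $\Lambda$ be the snapshot cap, $\bar n$ the mean number of uploads in a nonempty round, and $\ell=\ln(\Lambda/\bar n)$. Under independent outages, we prove that snapshot selection reproduces the mean weights of any convex aggregation rule to total variation error $(1+o(1))\pi^2/(3\ell^2)$, for any number of devices and any link reliabilities. The constant $\pi^2/3$ is optimal. Existing matrix scaling and proportional allocation bounds give roughly the square root of this error, a rate that correlated outages can force. Consequently, the best worst-case error floor of FedAvg is $\Theta(\ell^{-5})$ under a sum-of-squares heterogeneity bound, and we find its exact asymptotics under a pairwise bound. We also determine the logarithm of the required cap, up to absolute constants, for every network size and small tolerance, and give a globally convergent algorithm for the continuous design problem.

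## I. Introduction

Future wireless devices are expected to gather training data with the same radio that carries their model updates. Federated learning (FL) [1] lets such devices train a common model without sharing their data, and integrated sensing and communication (ISAC) makes data collection part of the radio design. Uploads, however, can fail. The server then averages the received models with weights proportional to their dataset sizes [2], so devices with good links are overrepresented. With heterogeneous data, training converges to the wrong model.

Several remedies have been studied. Wang et al. [3] quantify this bias and allocate radio resources so that all outage probabilities are equal. Other works change the aggregation rule, by storing past updates [4] or by inverse-probability weighting [5]. In these works the dataset sizes are given.

In the ISAC framework of Jiang, Meng, Temiz and Masouros [6], the dataset sizes are design variables: a device that accumulates fewer snapshots per sample collects more samples. Their analysis treats the aggregated gradient as approximately unbiased, and a later work [7] uses sensing to shape label distributions. Neither asks the following question. *Can devices with weak links regain their intended influence through the choice of snapshots alone, and how large must the snapshot cap be?*

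Without a cap, the answer follows from known results. The mean weights of convex aggregation rules form the polytope of Border's theorem [8]. Proportional weights reach its relative interior, as is known in matrix scaling [9] and in the theory of Luce choice from random menus [10]. With a cap, the relevant quantity is the logarithm of the weight ratio needed for error $\epsilon$. For $K$ devices, the best bounds we know of are nearly linear in $K$ [11], [12] or nearly linear in $1/\epsilon$ [13]. However, these bounds do not use the independence of the links, and we show that independence changes the exponent.

Our contributions are as follows.

- We prove that a log-ratio of $\ln\bar n+(1+o(1))\pi/\sqrt{3\epsilon}$ always suffices under independent outages. The main tool is a sharp integral inequality for the logistic kernel. Its constant also appears in the small-regularization limit of semidiscrete entropic transport [14]. That limit concerns a fixed density, whereas our inequality holds for all configurations.
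- We prove a matching converse for uniform target weights and success probabilities $1/2,1/3,\dots,1/(K+1)$. This determines the optimal worst-case error floor of FedAvg and the snapshot budget for every $K$.
- We solve the continuous design problem by a clipped scaling iteration whose iteration count does not depend on $K$.

## II. System Model

Following [6], a server and $K\ge2$ devices seek to minimize

$$F(\mathbf w)=\sum_{k=1}^K\rho_kF_k(\mathbf w),$$

where $\rho$ is a prescribed probability vector and $F^*=\min F$. We write $x(A)=\sum_{k\in A}x_k$. The *mismatch* of two probability vectors is

$$d(x,y)=\tfrac12\|x-y\|_1=\max_A\,[x(A)-y(A)].$$

Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### A. Sensing and Dataset Sizes

Each device senses for a time $T^s$ with snapshots of a common length $\tau$. Device $k$ accumulates $L_k^s\in\{1,\dots,\Lambda\}$ snapshots per sample. Its dataset size and sensing signal-to-noise ratio are

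$$D_k=\frac{T^s}{L_k^s\tau},\qquad \gamma_k^s=\alpha_kp_k^sL_k^s,$$

where $p_k^s$ is the sensing power and $\alpha_k$ is a channel constant. As in [6], $D_k$ is not rounded. To isolate the effect of the snapshots, we fix all transmit powers and assume that the energy budget covers training for every choice of $L_k^s$.

### B. Uploading and Aggregation

An upload of device $k$ succeeds with probability $q_k\in(0,1]$, independently across devices and rounds. Let $C_k$ be the success indicator, $S=\{k:C_k=1\}$ and $W=\sum_kC_kD_k$. Rounds with $S=\emptyset$ are skipped and not counted. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $S\neq\emptyset$, and set

$$s=\mathbb P(S\ne\emptyset),\qquad \bar n=\mathbb E'|S|=\frac1s\sum_kq_k\in[1,K].$$

As in the convergence proof of [6], each round consists of one stochastic gradient step:

$$\mathbf w_{t+1}=\mathbf w_t-\eta\sum_{k\in S_t}\frac{D_k}{W_t}\,\tilde g_k(\mathbf w_t).$$

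### C. Effective and Reachable Weights

The *effective weight* of device $k$ is

$$\bar\rho_k(D)=\mathbb E'[C_kD_k/W].$$

It depends only on the ratios of the dataset sizes.

More generally, a convex aggregation rule assigns to each nonempty $S$ a probability vector $y(S)$ supported on $S$. Let $\mathcal B$ be the set of all mean weights $x=\mathbb E'[y(S)]$, which we call *reachable*. Every $x\in\mathcal B$ satisfies

$$x(A)\le f(A):=\mathbb P'(S\cap A\neq\emptyset)\quad\text{for all }A. \tag{1}$$

These inequalities characterize $\mathcal B$ among probability vectors [8], but we use only their necessity.

### D. Problem Formulation

The *error floor* is the optimality gap that remains after long training with a small step size,

$$\lim_{\eta\to0}\ \limsup_{t\to\infty}\ \mathbb E[F(\mathbf w_t)-F^*].$$

The snapshot numbers are chosen before the data are seen, with knowledge of $q$ and $\rho$. The goal is to minimize the worst-case floor over the admissible losses.

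## III. Convergence Analysis

We first express the floor through the effective weights. We then determine how closely the snapshots can control those weights.

### A. Assumptions

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Given the past and $S_t$, the gradient $\tilde g_k(\mathbf w_t)$ has mean $\nabla F_k(\mathbf w_t)$ and variance at most $\sigma_0^2/(D_k\gamma_k^s)$.

**Assumption 3.** For all $\mathbf w$, $\sum_k\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$.

These are the conditions used in [6]. Since $D_k\gamma_k^s$ does not depend on $L_k^s$, the snapshots change the aggregation weights without changing any device's variance bound. We also consider an alternative to Assumption 3.

**Assumption 3′.** For all $j,k,\mathbf w$, $\|\nabla F_j(\mathbf w)-\nabla F_k(\mathbf w)\|\le\zeta$.

### B. Outage-Induced Error Floor

**Proposition 1.** *Under Assumptions 1 and 2, the worst-case floor equals*

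$$\frac{\zeta^2}{2\mu}\min_{c\in\mathbb R}\|\bar\rho-c\rho\|_2^2\quad\text{with Assumption 3},\qquad \frac{\zeta^2}{2\mu}\,d(\bar\rho,\rho)^2\quad\text{with Assumption 3′}.$$

*Proof:* See Appendix A. ∎

The minimum over $c$ is at most $\|\bar\rho-\rho\|_2^2$, with equality when $\rho$ is uniform.

### C. Achievable Mismatch

Place device $k$ at the point $\theta_k=\ln D_k$, and put $\kappa(x)=1/(1+e^x)$. When devices $i$ and $j$ both upload, device $j$ receives weight at most $\kappa(\theta_i-\theta_j)$. Under independence, the weight that leaks from above a level $u$ to below it is controlled by a sum over such pairs. The next inequality limits the total length of the levels at which this leakage can be large.

**Lemma 1.** *For real $\theta_1,\dots,\theta_K$ and $m_1,\dots,m_K\ge0$, let*

$$\Phi(u)=\sum_{\theta_i>u\ge\theta_j}m_im_j\,\kappa(\theta_i-\theta_j),\qquad r(u)=\min_k|\theta_k-u|.$$

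*Then*

$$\int_{\mathbb R}\sqrt{\Phi(u)}\,du\le\frac{\pi}{\sqrt{12}}\sum_km_k, \tag{2}$$

$$\int_{\mathbb R}e^{r(u)/2}\sqrt{\Phi(u)}\,du\le2\sum_km_k. \tag{3}$$

*Proof:* See Appendix B. ∎

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For all $K$, $q$, $x\in\mathcal B$ and $0<\beta\le\epsilon\le2^{-8}$, some $D\in(0,\infty)^K$ satisfies $d(\bar\rho,x)\le\epsilon$, $\|\bar\rho-x\|_\infty\le\beta$ and*

$$\ln\frac{\max_kD_k}{\min_kD_k}\le\ln\bar n+\frac{\pi}{\sqrt{3\epsilon}}+c_0\beta^{-1/3}.$$

*Proof:* See Appendix C. ∎

Requiring integer snapshot numbers affects only lower-order terms.

**Theorem 2.** *Let $\ell=\ln(\Lambda/\bar n)\ge1$ and $x\in\mathcal B$.*

*(a) Some snapshot numbers in $\{1,\dots,\Lambda\}$ give*

$$d(\bar\rho,x)\le\frac{\pi^2}{3\ell^2}\left(1+O(\ell^{-1/3})\right).$$

*(b) Some snapshot numbers in $\{1,\dots,\Lambda\}$ give $\|\bar\rho-x\|_p=O(\ell^{1/p-3})$ for all $1\le p\le\infty$ simultaneously.*

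*Proof:* See Appendix D. ∎

For an arbitrary target $\rho$, apply part (a) to the nearest reachable point. The optimal mismatch then separates into two parts.

- The distance from $\rho$ to $\mathcal B$ is set by the links. No choice of dataset sizes reduces it.
- The remainder is set by the snapshot cap and is at most $(1+o(1))\pi^2/(3\ell^2)$.

### D. Converse and Optimal Floor

The *harmonic network* has $q_k=1/(k+1)$ and $\rho_k=1/K$ for $k=1,\dots,K$.

**Theorem 3.** *In the harmonic network, $\rho$ is reachable. Let $D$ be any positive vector with $\max_kD_k/\min_kD_k\le\Lambda$.*

*(a) For all $K\ge2$ and $\Lambda\ge1$,*

$$d(\bar\rho,\rho)\ge\frac1{K^2\left(1+\Lambda^{1/(K-1)}\right)}.$$

*(b) If $\Lambda\to\infty$ and $K/\ln\Lambda\to\infty$, then, uniformly in $D$,*

$$d(\bar\rho,\rho)\ge(1-o(1))\frac{\pi^2}{3\ln^2\Lambda}.$$

*Proof:* See Appendix E. ∎

For a given network and target, minimize the worst-case floor over the snapshot numbers. Let $G(\ell)$ be the supremum of this minimum over all $K,q,\Lambda$ with $\ln(\Lambda/\bar n)\ge\ell$ and all $\rho\in\mathcal B$.

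**Corollary 1.** *As $\ell\to\infty$,*

$$G(\ell)=\Theta\!\left(\frac{\zeta^2}{\mu\ell^5}\right)\quad\text{with Assumption 3},\qquad G(\ell)\sim\frac{\pi^4\zeta^2}{18\mu\ell^4}\quad\text{with Assumption 3′}.$$

Let $\Lambda^*(K,\epsilon)$ be the least cap that permits mismatch at most $\epsilon$ for every network of at most $K$ devices and every reachable target.

**Corollary 2.** *Uniformly over $K\ge2$ and $0<\epsilon\le2^{-8}$,*

$$\ln\Lambda^*(K,\epsilon)=\Theta\!\left(\ln K+K\ln\Big(1+\frac1{K\sqrt\epsilon}\Big)\right).$$

*If $K\sqrt\epsilon\to\infty$ and $\sqrt\epsilon\ln K\to0$, then $\ln\Lambda^*(K,\epsilon)\sim\pi/\sqrt{3\epsilon}$.*

*Proof:* Both corollaries are proved in Appendix F. ∎

**Remark 1.** Independence cannot be dropped. Let $S$ be uniform over the $K$ sets $\{1\},\{1,2\},\{2,3\},\dots,\{K-1,K\}$, so that $\bar n<2$. Giving all weight to $\max S$ reaches the uniform target. For $A=\{m+1,\dots,K\}$,

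$$\rho(A)-\bar\rho(A)=\kappa(\theta_{m+1}-\theta_m)/K.$$

Some increment $\theta_{m+1}-\theta_m$ is at most $(\ln\Lambda)/(K-1)$. Taking $K=\lceil\ln\Lambda\rceil+1$ therefore forces mismatch $\Omega(1/\ln\Lambda)$.

## IV. Proposed Solution

### A. Clipped Scaling Iteration

For $\Lambda>1$, consider the continuous design problem

$$\min_{D\in[1,\Lambda]^K}d(\bar\rho(D),\rho). \tag{4}$$

We solve it by a clipped Sinkhorn iteration, closely related to the algorithm of [13]. Its monotone convergence follows the pattern of the power control iterations in [15].

**Algorithm 1: Dataset sizing with tolerance $\delta>0$**

1. Set $D=(1,\dots,1)$.
2. For every $k$, compute $D_k^+=\min\{\Lambda,\max\{1,\rho_kD_k/\bar\rho_k(D)\}\}$.
3. If $\sum_k\rho_k\ln(D_k^+/D_k)\le\delta$, return $D$. Otherwise set $D=D^+$ and go to step 2.

**Theorem 4.** *Algorithm 1 stops within $1+\delta^{-1}\ln\Lambda$ iterations, with an objective value within $\delta$ of the optimum of (4). Without the stopping rule, it converges to a global minimizer $D^*$ such that*

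$$D_k^*<\Lambda\ \Rightarrow\ \bar\rho_k(D^*)\ge\rho_k,\qquad D_k^*>1\ \Rightarrow\ \bar\rho_k(D^*)\le\rho_k. \tag{5}$$

*Proof:* See Appendix G. ∎

To obtain integer snapshot numbers, run the algorithm with cap $\Lambda/P$ and apply the rounding of Appendix D. For large $\ell$ and reachable $\rho$, the choices $P=\lceil\ell^3\rceil$ and $\delta=\ell^{-3}$ attain Theorem 2(a).

### B. Complexity Analysis

The effective weights can be computed without enumerating the active sets. From $1/W=\int_0^\infty e^{-vW}dv$,

$$\bar\rho_k(D)=\frac{q_kD_k}{s}\int_0^\infty e^{-vD_k}\prod_{j\ne k}\left(1-q_j+q_je^{-vD_j}\right)dv.$$

Each iteration thus needs $K$ one-dimensional integrals. All $K$ integrands can be evaluated at a given $v$ in $O(K)$ operations.

## V. Numerical Examples

The values in this section are computed from the formulas above, without simulation.

In the harmonic network with $K=2$, the mismatch is exactly $D_1/(4(D_1+D_2))$. The approximation $\bar\rho_k\approx D_kq_k/\sum_jD_jq_j$ of [6] predicts no mismatch at $D_2/D_1=3/2$. The true value there is $1/10$, compared with $1/8$ for equal sizes. The optimum is $1/(4(1+\Lambda))$, so Theorem 3(a) is tight in this case.

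For $K=5$, the network size simulated in [6], Theorem 3(a) shows that mismatch $10^{-3}$ in the harmonic network requires $\Lambda\ge39^4>2.3\times10^6$. The entire sensing stage in [6] contains $2\times10^5$ snapshots. These examples lie on the boundary of $\mathcal B$, and interior targets can be much easier.

## VI. Conclusion

Snapshot selection can approach any weighting that the links permit, but in the worst case tolerance $\epsilon$ costs a cap of $\bar n\exp((1+o(1))\pi/\sqrt{3\epsilon})$. Under the assumptions of [6], the optimal worst-case floor decays as the fifth power of $1/\ln(\Lambda/\bar n)$. The analysis assumes fixed powers, one local step per round and zero-mean gradient noise. We have not determined the leading constant of the fifth-power law.

## Appendix A: Proof of Proposition 1

Let $\bar{\mathbf w}$ minimize $\sum_k\bar\rho_kF_k$. Given $\mathbf w_t$, the aggregated gradient has mean $\sum_k\bar\rho_k\nabla F_k(\mathbf w_t)$. It is a convex combination of local stochastic gradients, so its second moment is at most $2L^2\|\mathbf w_t-\bar{\mathbf w}\|^2+V$, where

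$$V=\max_k\{2\|\nabla F_k(\bar{\mathbf w})\|^2+\sigma_0^2/(D_k\gamma_k^s)\}.$$

Hence $e_t=\mathbb E\|\mathbf w_t-\bar{\mathbf w}\|^2$ satisfies

$$e_{t+1}\le(1-2\mu\eta+2L^2\eta^2)e_t+\eta^2V.$$

For $\eta\le\mu/(2L^2)$ this gives $\limsup_te_t\le\eta V/\mu$. By smoothness the floor equals $F(\bar{\mathbf w})-F^*$, which is at most $\|\nabla F(\bar{\mathbf w})\|^2/(2\mu)$.

Put $v_k=\nabla F_k(\bar{\mathbf w})-\nabla F(\bar{\mathbf w})$. Since $\sum_k\rho_kv_k=0$, we have $\nabla F(\bar{\mathbf w})=-\sum_k(\bar\rho_k-c\rho_k)v_k$ for every $c$. The Cauchy–Schwarz inequality gives the upper bound under Assumption 3.

Also, $\nabla F(\bar{\mathbf w})=\sum_k(\rho_k-\bar\rho_k)\nabla F_k(\bar{\mathbf w})$ equals $d(\bar\rho,\rho)$ times a difference of two convex combinations of local gradients. This gives the upper bound under Assumption 3′.

For equality, take scalar losses $F_k(w)=\mu w^2/2+b_kw$, whose floor is $\langle\bar\rho-\rho,b\rangle^2/(2\mu)$. Under Assumption 3, let $b$ have norm $\zeta$ and point along the component of $\bar\rho$ orthogonal to $\rho$. Under Assumption 3′, let $b_k=\zeta\mathbf 1\{\bar\rho_k>\rho_k\}$. ∎

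## Appendix B: Proof of Lemma 1

Let $\psi(u)=1/(2\cosh^2u)$, which is a probability density, and define

$$H(a,b)=\frac{1-e^{-|a-b|}}{8\cosh a\cosh b}.$$

We have $\int_b^a\psi=\sinh(a-b)/(2\cosh a\cosh b)$ and $\kappa(x)\sinh x=(1-e^{-x})/2$. Therefore

$$2H(a,b)=\kappa(a-b)\int_b^a\psi(u)\,du\qquad(a>b). \tag{6}$$

Write $H(\nu,\nu')=\iint H\,d\nu\,d\nu'$. Let $\lambda$ be Lebesgue measure, and let $\nu_v$ place mass $m_k$ at $\theta_k-v$ for each $k$. By (6),

$$H(\nu_v,\nu_v)=\int\Phi(u)\psi(u-v)\,du,\qquad H(\lambda,\lambda)=\int_0^\infty x\kappa(x)\,dx=\frac{\pi^2}{12}.$$

The kernel $e^{-|a-b|}$ is positive definite. Hence $H(\xi,\xi)\le0$ whenever $d\xi(a)/\cosh a$ is a finite signed measure of total mass zero. This holds for $\xi=\nu_v-z\lambda$ with a suitable real $z$.

The quadratic $z\mapsto H(\nu_v-z\lambda,\nu_v-z\lambda)$ thus has a positive leading coefficient and takes a nonpositive value. Its discriminant is nonnegative, which is the classical reverse Cauchy–Schwarz argument:

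$$\frac{\pi^2}{12}H(\nu_v,\nu_v)\le H(\nu_v,\lambda)^2.$$

With Jensen's inequality, we obtain

$$\int\sqrt{\Phi(u)}\,\psi(u-v)\,du\le\sqrt{H(\nu_v,\nu_v)}\le\frac{\sqrt{12}}{\pi}H(\nu_v,\lambda).$$

Integrate over $v$. The left side becomes $\int\sqrt\Phi$, while $\int H(\nu_v,\lambda)\,dv=H(\lambda,\lambda)\sum_km_k$. This proves (2).

Since $\kappa(x)\le e^{-x}$,

$$\Phi(u)\le\Big(\sum_{\theta_i>u}m_ie^{-|\theta_i-u|}\Big)\Big(\sum_{\theta_j\le u}m_je^{-|\theta_j-u|}\Big)\le\frac14\Big(\sum_km_ke^{-|\theta_k-u|}\Big)^2.$$

Thus $e^{r(u)/2}\sqrt{\Phi(u)}\le\frac12\sum_km_ke^{-|\theta_k-u|/2}$, and integration gives (3). ∎

## Appendix C: Proof of Theorem 1

**Step 1: Construction.** Define

$$Z=\Big\{z:\sum_kz_k=0,\ \|z\|_1\le2\epsilon,\ \|z\|_\infty\le\beta\Big\},$$

$$J(\theta)=\mathbb E'\Big[\ln\sum_{k\in S}e^{\theta_k}\Big]-\langle x,\theta\rangle+\max_{z\in Z}\langle z,\theta\rangle.$$

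Since $x\in\mathcal B$, we have $\langle x,\theta\rangle\le\mathbb E'[\max_{k\in S}\theta_k]$. Hence $J(\theta)\ge\beta(\max_k\theta_k-\min_k\theta_k)$. The function $J$ is convex and is unchanged when a constant is added to all coordinates. It therefore has a minimizer $\theta$.

Set $D_k=e^{\theta_k}$. The first term of $J$ has gradient $\bar\rho(D)$. The optimality condition says that $z^*=x-\bar\rho$ lies in $Z$ and maximizes $\langle z,\theta\rangle$ over $Z$. This gives both error bounds. It remains to bound the range of $\theta$.

Relabel the devices so that $\theta_1\ge\dots\ge\theta_K$. We may assume $\theta_1>\theta_K$. For $z\in Z$,

$$\langle z,\theta\rangle=\sum_{j<K}(\theta_j-\theta_{j+1})(z_1+\dots+z_j).$$

Each partial sum is at most $g(j)=\min\{\epsilon,\beta j,\beta(K-j)\}$. The vector with entries $g(j)-g(j-1)$ lies in $Z$ and attains all these bounds. So $z^*$ attains the $j$th bound whenever $\theta_j>\theta_{j+1}$.

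For a level $u\in[\theta_K,\theta_1)$, let $A_u=\{k:\theta_k>u\}$ and define the leakage $\phi(u)=f(A_u)-\bar\rho(A_u)$. By (1),

$$\phi(u)\ge z^*(A_u)=g(|A_u|)\ge\beta. \tag{7}$$

**Step 2: A pairwise bound.** Put $Q_k=\prod_{j\le k}(1-q_j)$, with $Q_0=1$, and $a_i=q_iQ_{i-1}/s=\mathbb P'(\min S=i)$. By definition,

$$\phi(u)=\mathbb E'\Big[\mathbf 1\{S\cap A_u\neq\emptyset\}\sum_{j\notin A_u}\frac{C_jD_j}{W}\Big].$$

Given $\min S=i$, a device $j>i$ succeeds with probability $q_j$, and in that case $W\ge D_i+D_j$. Consequently,

$$\phi(u)\le\sum_{\theta_i>u\ge\theta_j}a_iq_j\,\kappa(\theta_i-\theta_j). \tag{8}$$

We will apply Lemma 1 with $m_k=q_k\sqrt{Q_{k-1}/s}$. From $q_k\le2(1-\sqrt{1-q_k})$ and $s=1-Q_K$,

$$\sum_km_k\le\frac2{\sqrt s}\sum_k\left(\sqrt{Q_{k-1}}-\sqrt{Q_k}\right)=\frac{2(1-\sqrt{Q_K})}{\sqrt{1-Q_K}}\le2. \tag{9}$$

**Step 3: The lowest levels.** Let $R=2\ln(1/\beta)$, $M=2R+2$ and

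$$\omega(u)=\sum_kq_k\min\{1,e^{\theta_k-u}\}.$$

This function is continuous, nonincreasing and tends to zero. Let $u_0$ be the least $u\ge\theta_K$ with $\omega(u)\le M$. We claim that

$$u_0-\theta_K\le\ln(2\bar n/\beta). \tag{10}$$

Suppose $u_0>\theta_K$, so that $\omega(u_0)=M$. The variable $X=\sum_kC_k\min\{1,e^{\theta_k-u_0}\}$ has mean $M$ and satisfies $X\le We^{-u_0}$. Independence and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$ give

$$\mathbb P(W\le e^{u_0})\le\mathbb P(X\le1)\le e\,\mathbb Ee^{-X}\le e^{1-M/2}=\beta^2.$$

Conditioning on $W>0$ cannot increase this probability. Every device outside $A_{\theta_K}$ has size $e^{\theta_K}$, so (7) yields

$$\beta\le\phi(\theta_K)\le1-\bar\rho(A_{\theta_K})\le\beta^2+\bar n\,e^{\theta_K-u_0}.$$

This proves (10).

**Step 4: Regular levels.** Call $u\in[\theta_K,\theta_1)$ *regular* if

$$u\ge u_0+R\qquad\text{and}\qquad\sum_{|\theta_k-u|\le R}q_k\le\beta^{1/4}.$$

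For $u\ge u_0+R$, this sum involves only devices with $\theta_k\ge u_0$. Their success probabilities total at most $M$, so the integral of the sum over such $u$ is at most $2RM$. By Markov's inequality and (10), the irregular levels have measure at most

$$\ln(2\bar n/\beta)+R+2RM\beta^{-1/4}=\ln\bar n+O(\beta^{-1/3}). \tag{11}$$

Fix a regular $u$, and recall that $\sum_ia_i=1$. In (8), the pairs with $\theta_i>u+R$ contribute at most $e^{-R}\omega(u)$. The pairs with $\theta_j<u-R$ contribute at most $e^{-R}\omega(u-R)$. Together they contribute at most

$$2M\beta^2\le\beta^{5/4}\le\beta^{1/4}\phi(u),$$

where we used $\beta\le2^{-8}$ and (7).

For every other pair, all devices from $i$ to $j$ lie within distance $R$ of $u$. Hence $Q_{j-1}\ge(1-\beta^{1/4})Q_{i-1}$, which implies $m_im_j\ge(1-\beta^{1/4})a_iq_j$. Summing over these pairs gives $\Phi(u)\ge(1-\beta^{1/4})^2\phi(u)$. Thus, at every regular level,

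$$\sqrt{\Phi(u)}\ge(1-\beta^{1/4})\sqrt{g(|A_u|)},\qquad 1-\beta^{1/4}\ge\tfrac34. \tag{12}$$

**Step 5: Measuring the regular levels.** By (2), (9), (12) and $\beta\le\epsilon$, the regular levels with $g(|A_u|)=\epsilon$ have measure at most

$$\frac{\pi}{(1-\beta^{1/4})\sqrt{3\epsilon}}\le\frac\pi{\sqrt{3\epsilon}}+3\beta^{-1/4}. \tag{13}$$

At the other regular levels, $g(|A_u|)=\beta N(u)$ with $N(u)=\min\{|A_u|,K-|A_u|\}\ge1$. Each value of $N$ is taken on at most two intervals between consecutive points $\theta_k$. Put $Y=\beta^{-1/3}$. The levels with $N(u)e^{r(u)}\le Y$ then have measure at most

$$4\sum_{1\le n\le Y}\ln(Y/n)\le4Y.$$

On the remaining ones, (12) gives $e^{r(u)/2}\sqrt{\Phi(u)}\ge\frac34\sqrt{\beta Y}=3/(4Y)$. By (3) and (9), they have measure at most $16Y/3$.

Adding these two bounds to (11) and (13) gives the asserted bound on $\theta_1-\theta_K$. ∎

## Appendix D: Proof of Theorem 2

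Given a positive vector $D$ and an integer $P\ge1$, set

$$L_k^s=\left\lfloor P\max_jD_j/D_k\right\rfloor. \tag{14}$$

These integers lie between $P$ and $P\max_jD_j/\min_jD_j$. Up to a common factor, the resulting dataset sizes equal $D_k$ times factors in $[1,1+1/P]$. Each effective weight therefore changes by at most $\bar\rho_k/P$, and the total change in the $1$-norm is at most $1/P$.

For bounded $\ell$, both claims hold by enlarging the constants. For large $\ell$, take $P=\lceil\ell^3\rceil$ and round the vector supplied by Theorem 1.

For (a), choose $\beta=\ell^{-2}$ and define $\epsilon$ by $\pi/\sqrt{3\epsilon}=\ell-c_0\ell^{2/3}-\ln P$. Then $L_k^s\le\bar ne^\ell=\Lambda$. The mismatch is at most $\epsilon+1/(2P)$, which has the stated form.

For (b), define $\epsilon$ and $\beta$ by $\pi/\sqrt{3\epsilon}=c_0\beta^{-1/3}=\ell/3$. Since $\ln P\le\ell/3$, again $L_k^s\le\Lambda$. The error vector $z$ satisfies $\|z\|_1=O(\ell^{-2})$ and $\|z\|_\infty=O(\ell^{-3})$. The claim follows from $\|z\|_p\le\|z\|_1^{1/p}\|z\|_\infty^{1-1/p}$.

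In both cases $\beta\le\epsilon\le2^{-8}$ for large $\ell$, as Theorem 1 requires. ∎

## Appendix E: Proof of Theorem 3

Telescoping gives

$$\mathbb P(\max S=a)=\frac1{a+1}\prod_{k=a+1}^K\frac k{k+1}=\frac1{K+1}.$$

Thus $\max S$ is uniform under $\mathbb P'$, and giving it all the weight reaches $\rho$. Similarly, given $\max S=a$, the second largest element of $S$ equals any specified $b<a$ with probability $1/a$.

Let $\theta_k=\ln D_k$, $T=\ln\Lambda$ and $\epsilon=d(\bar\rho,\rho)$. For $1\le m<K$ and $A=\{m+1,\dots,K\}$, we have $\rho(A)=f(A)$. Therefore

$$\epsilon\ge f(A)-\bar\rho(A)=\mathbb E'\Big[\mathbf 1\{\max S>m\}\sum_{k\le m}\frac{C_kD_k}W\Big].$$

If the two largest elements of $S$ are $a>m\ge b$, the inner sum is at least $D_b/(D_a+D_b)$. Hence

$$\epsilon\ge\sum_{b\le m<a}\frac{\kappa(\theta_a-\theta_b)}{Ka}. \tag{15}$$

**Part (a).** Some $m$ has $\theta_{m+1}-\theta_m\le T/(K-1)$. Keep only the term $(a,b)=(m+1,m)$ in (15).

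**Part (b).** It suffices to treat the minimizer $D^*$ of Theorem 4, whose proof does not use the present theorem.

We first show that this minimizer is nondecreasing in $k$. Suppose $a>b$ and $D_a<D_b$. If $V$ is the total size of the other active devices, then

$$s\bar\rho_a=q_a(1-q_b)\,\mathbb E\frac{D_a}{D_a+V}+q_aq_b\,\mathbb E\frac{D_a}{D_a+D_b+V}.$$

Since $q_a<q_b$, comparison with the same formula for $b$ gives $\bar\rho_a<\bar\rho_b$. But $D_a<\Lambda$ and $D_b>1$, so (5) gives $\bar\rho_a\ge1/K\ge\bar\rho_b$. This is a contradiction.

Fix an integer $J\ge2$, and put

$$B=\Big\lfloor\frac{K-1}J\Big\rfloor,\qquad N=\Big\lfloor\frac BJ\Big\rfloor,\qquad i_j=1+jB,\qquad Z_J=\sum_{j=1}^Jj^{-1/2}.$$

The increments $\theta_{i_j}-\theta_{i_{j-1}}$, for $1\le j\le J$, sum to at most $T$. So for some $j$ the increment is at most $T/(Z_J\sqrt j)$. Fix this $j$ and set $h=T/(Z_J\sqrt j\,(B-N))$.

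For $1\le n\le N$, consider the $B-N$ differences $\theta_{b+n}-\theta_b$ with $i_{j-1}\le b<i_j-N$. They are nonnegative. Their average is at most $nh$, because each increment between neighbors is counted at most $n$ times. Since $\kappa$ is convex and decreasing on $[0,\infty)$,

$$\sum_b\kappa(\theta_{b+n}-\theta_b)\ge(B-N)\kappa(nh).$$

Sum (15) over the $B$ values $i_{j-1}\le m<i_j$. Each of these pairs $(b+n,b)$ occurs $n$ times, so

$$B\epsilon\ge\frac{B-N}{K\,i_j}\sum_{n=1}^Nn\,\kappa(nh).$$

For fixed $J$, the hypotheses give $h\to0$ and $Nh\to\infty$, uniformly in $j\le J$. The Riemann sums $h^2\sum_{n\le N}n\kappa(nh)$ then converge to $\pi^2/12$. Using $K\sim JB$, $i_j\sim jB$ and $B-N\sim(1-1/J)B$, we obtain

$$\liminf\epsilon T^2\ge\frac{\pi^2}{12}\Big(1-\frac1J\Big)^3\frac{Z_J^2}{J}.$$

Finally, $Z_J^2/J\to4$ as $J\to\infty$. ∎

## Appendix F: Proofs of Corollaries 1 and 2

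**Corollary 1.** The upper bounds follow from Proposition 1 and Theorem 2.

For the lower bounds, use the harmonic network with $\Lambda=\lceil Ke^\ell\rceil$, so that $\ln(\Lambda/\bar n)\ge\ell$. Under Assumption 3, take $K=\lceil\ell\rceil+1$. Theorem 3(a) gives $d(\bar\rho,\rho)=\Omega(\ell^{-2})$, and hence

$$\|\bar\rho-\rho\|_2^2\ge4\,d(\bar\rho,\rho)^2/K=\Omega(\ell^{-5}).$$

Under Assumption 3′, take $K=\lceil\ell^2\rceil$ and apply Theorem 3(b), noting that $\ln\Lambda\sim\ell$. Proposition 1 converts both bounds into floors.

**Corollary 2.** Write $\Gamma=K\ln(1+1/(K\sqrt\epsilon))$. Take the vector $\theta$ of Appendix C with $\beta=\epsilon$, so that $g(|A_u|)=\epsilon$ at every level. We show that its range is $O(\ln K+\Gamma)$.

- If $K\ge\epsilon^{-1/2}$, then $\Gamma\ge\epsilon^{-1/2}\ln2$, and Theorem 1 suffices.
- If $\epsilon^{-1/3}\le K<\epsilon^{-1/2}$, then $\Gamma\ge K\ln2$, and (11) is $O(K)$. Put $y=2\ln(1/(K\sqrt\epsilon))$. The levels with $r(u)\le y$ have measure at most $2Ky\le4\Gamma$. By (3), (9) and (12), the other regular levels have measure at most $16K/3$.
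- If $K<\epsilon^{-1/3}$, then (7) and (8) give $\epsilon\le Ke^{-(\theta_j-\theta_{j+1})}$ for every gap. The range is at most $K\ln(K/\epsilon)\le8\Gamma$.

Apply this with $\epsilon/2$ in place of $\epsilon$, and round by (14) with $P=\lceil1/\epsilon\rceil$. Since $\Gamma\ge\ln(1+\epsilon^{-1/2})$, the extra term $\ln P$ is $O(\Gamma)$. This proves the upper bound.

For the lower bound, use the harmonic network with $K'=\min\{K,\lfloor1/(2\sqrt\epsilon)\rfloor\}$ devices, and put $y=1/(K'\sqrt\epsilon)\ge2$. Theorem 3(a) gives

$$\ln\Lambda^*\ge(K'-1)\ln(y^2-1)\ge\tfrac12K'\ln(1+y).$$

The right side equals $\Gamma/2$ if $K'=K$. Otherwise it is $\Omega(\epsilon^{-1/2})$, while $\Gamma\le\epsilon^{-1/2}$.

Next take $q_k=1$ for all $k$ and $\rho=(1,0,\dots,0)$. The mismatch is at least $(K-1)/(\Lambda+K-1)$, which forces $\Lambda^*\ge K$. This completes the first claim.

For the last claim, fix $0<\delta<1$. In the stated regime, Theorem 2(a) shows that $\ln\Lambda\ge\ln K+(1+\delta)\pi/\sqrt{3\epsilon}$ eventually suffices. Theorem 3(b) shows that $\ln\Lambda\le(1-\delta)\pi/\sqrt{3\epsilon}$ eventually does not. ∎

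## Appendix G: Proof of Theorem 4

The function $I_k(D)=D_k/\bar\rho_k(D)=1/\mathbb E'[C_k/W]$ is continuous and nondecreasing in every coordinate. So is the map $D\mapsto D^+$. The iterates start at the least point of the box, so they increase to a fixed point $D^*$. The fixed-point equation gives (5).

The stopping statistics are nonnegative and telescope to at most $\ln\Lambda$. This proves the iteration bound.

Now fix an iterate $D$ and any competitor $D'\in[1,\Lambda]^K$. Define

$$y_k=D_k^+/I_k(D),\qquad A=\{k:D_k'<D_k^+\text{ or }D_k^+=\Lambda\}.$$

We have $D'\le D^+$ on $A$ and $D'\ge D^+$ outside $A$. For every active set, $A$ therefore receives no more weight under $D'$ than under $D^+$. Since also $I_k(D^+)\ge I_k(D)$,

$$\sum_{k\in A}\bar\rho_k(D')\le\sum_{k\in A}\bar\rho_k(D^+)\le\sum_{k\in A}y_k.$$

If $y_k<\rho_k$, the update was clipped from above, so $D_k^+=\Lambda$ and $k\in A$. If $y_k>\rho_k$, it was clipped from below, so $D_k^+=1$ and $k\notin A$. Hence

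$$d(\bar\rho(D'),\rho)\ge\sum_k(\rho_k-y_k)_+.$$

Put $b_k=D_k/D_k^+\le1$, so that $\bar\rho_k(D)=b_ky_k$. Then

$$(\rho_k-\bar\rho_k(D))_+\le(\rho_k-y_k)_++\rho_k(1-b_k).$$

Summing over $k$ and using $1-b_k\le\ln(1/b_k)$ gives

$$d(\bar\rho(D),\rho)\le d(\bar\rho(D'),\rho)+\sum_k\rho_k\ln(D_k^+/D_k).$$

This proves the guarantee at termination. Passing to the limit shows that $D^*$ is a global minimizer. ∎
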